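# Split Latent Spaces: Soft-IntroVAE Samples from Codes That Its Encoder Does Not Use

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-IntroVAE offers realistic samples and amortized inference in one latent space. We ask whether the two use the same part of that space. Existing theory suggests that they do, but it concerns an objective different from the one that is trained. We analyze the trained objective, in which decoder outputs are noise-free and fake inputs receive a larger KL weight. For generic i.i.d. data, the aggregated posterior becomes singular to the prior at *every* Nash equilibrium as the data dimension $n$ grows. Poor samples are not the cause. We construct equilibria whose samples converge to the data in total variation while their reconstructions attain Shannon's distortion–rate function, at a rate given by one scalar equation. This holds for a broad class of ergodic sources. For generic i.i.d. data, the encoder in these equilibria occupies a region whose prior mass has order exactly $n^{-2}$.

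## 1. Introduction

A variational autoencoder (VAE) feeds its decoder two kinds of codes: draws from the prior and outputs of the encoder. Using the encoder to understand the generator presumes that the two kinds look alike. For an exact posterior this follows from good sample quality, because the aggregated posterior is then at least as close to the prior as the model is to the data.

Daniel and Tamar [5] introduced Soft-IntroVAE, whose encoder also acts as a discriminator. They proved that, under a closeness assumption, it has an equilibrium with an exact posterior. Their algorithm departs from the analyzed game in three ways:

- Fakes are noise-free decoder outputs.
- The KL term inside the exponential has a weight $\beta_{neg}$ that is hundreds of times larger than $\beta_{kl}$ on images.
- The decoder's reconstruction loss on fakes is multiplied by $\gamma_r=10^{-8}$.

We ask whether, in this game, samples are decoded from the codes that the encoder produces. In high dimension they are not.

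Our contributions are as follows. (1) We show that equilibria exist, and that all of them satisfy a dimension-free bound on the divergence of the samples from the data. (2) For generic i.i.d. data, we prove that every equilibrium separates the encoder's codes from the prior. (3) We identify equilibria with asymptotically exact samples and Shannon-optimal reconstructions. (4) We determine the order of the prior mass that their encoder uses.

## 2. Related Work

IntroVAE [6] was analyzed without its reconstruction terms. The analysis in [5] restores them but takes $\beta_{neg}=\beta_{kl}$. The closest later work is by Athanasiadis et al. [2]. They correct the closeness assumption, extend the equilibrium to learned priors, and compute the encoder's optimal ELBO against an arbitrary decoder. They examine $\beta_{neg}=256$ experimentally. We know of no equilibrium analysis for $\beta_{neg}>\beta_{kl}$.

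Rosca et al. [12] measured the mismatch between aggregated posterior and prior in VAEs, where it accompanies poor samples. Theis et al. [14] observed that mixing two models decouples likelihood from sample quality at a small cost in nats. Our equilibria contain such a mixture, here forced by the game. The rate–distortion view of generative models is developed in [1, 7], and its conflict with realism in [4].

Our proofs use Blahut's optimality conditions [3], pointwise source-coding arguments in the manner of Kieffer [8] and Kontoyiannis [9], Sinkhorn scaling [13], and reverse hypercontractivity [11]. Using the last of these to improve on concentration bounds is an idea of Liu, van Handel and Verdú [10].

## 3. Background

As in [5], the data are discrete and the players are non-parametric. A data point is $x\in A^n$, where $A$ is finite and $|A|\ge2$. Its law $p$ has full support. The prior $\mu$ is atomless, for example Gaussian. A decoder is a measurable map $G$ from the latent space to $A^n$. An encoder assigns to each $x$ a probability density $q_x$ with respect to $\mu$, with finite KL divergence.

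The reconstruction error is $c(x,y)=\sum_i\ell(x_i,y_i)$. Here $\ell$ is symmetric, vanishes on the diagonal, and takes values in $(0,L]$ elsewhere. The distortion and rate at $x$ are
$$D_x=\int q_x(z)\,c(x,G(z))\,d\mu,\qquad R_x=\int q_x\log q_x\,d\mu .$$
We use four distributions:

- $r$, the law of a sample $G(z)$ with $z\sim\mu$;
- $Q_x$, the law of the reconstruction of $x$;
- $\hat r=\sum_xp_xQ_x$, the law of a reconstruction;
- $\bar q=\sum_xp_xq_x\,\mu$, the aggregated posterior.

**Gibbs encoders.** For $T>0$ let
$$Z_x(T;r)=\sum_yr_ye^{-c(x,y)/T},\qquad F_x(T;r)=-T\log Z_x(T;r),$$
and set $F_x(0;r)=0$. We omit $r$ when it is clear. Every encoder satisfies
$$D_x+TR_x\ge F_x(T). \tag{1}$$
For $T>0$, equality holds exactly for $q_{x,T}=e^{-c(x,G(\cdot))/T}/Z_x(T)$. Thus $F_x$ is nondecreasing and concave on $T>0$, with values in $[0,nL]$.

**Distortion–rate function.** Suppose $p$ is the $n$-letter marginal of a stationary ergodic source with entropy rate $h$. Let $\mathcal D$ be its distortion–rate function, extended to $0$ by continuity. It is convex and nonincreasing, and vanishes exactly on $[h,\infty)$. Its Lagrangian form is
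$$\Phi(T):=\min_{R\ge0}\{\mathcal D(R)+TR\}=\inf_n\frac1n\min_r\mathbb E_pF_X(T;r). \tag{2}$$
The function $\Phi$ is $h$-Lipschitz, $\Phi(T)/T\to h$ as $T\to0$, and $\mathcal D(R)=\sup_{T>0}\{\Phi(T)-TR\}$.

## 4. Soft-IntroVAE as Trained

Take the expanded objective in the appendix of [5], with its scaling $s=1/n$ and with $\gamma_r=0$. Absorb $\beta_{rec}/\beta_{kl}$ into $\ell$, and put $a=2\beta_{kl}$ and $b=\beta_{neg}/\beta_{kl}>1$. After division by $s\beta_{kl}$, the players minimize
$$\mathcal L_E=\mathbb E_p[D_X+R_X]+\frac na\,\mathbb E_f\,e^{-a(D_X+bR_X)/n},\qquad \mathcal L_D=\mathbb E_pD_X+\mathbb E_fR_X. \tag{3}$$
Here $f$ is the law of the fakes. Algorithm 1 of [5] has $f=r$. Algorithm 2 also counts reconstructions as fakes, so that $f=\frac12(r+\hat r)$. In that case we hold $f$ fixed in the encoder's problem. In both cases $f$ and $r$ have the same support.

### 4.1 Analysis

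Proofs are in the Appendix. Limits are taken as $n\to\infty$, with the source, $\ell$, $a$ and $b$ fixed. Write $\rho_x=f_x/p_x$ and
$$u(T)=\frac{1-T}{b-T}.$$

**Lemma 1.** *Best responses of the encoder exist, and all have the same $(D_x,R_x)$. There is a unique $T_x\in[0,1]$ with*
$$\rho_x=u(T_x)\,e^{a(D_x+bR_x)/n}. \tag{4}$$
*If $T_x>0$, then $q_x=q_{x,T_x}$. If $T_x=0$, then $r_x>0$ and $Q_x=\delta_x$. Moreover,*
$$R_x\le nL+\frac na+\frac n{ab}\log^+\rho_x. \tag{5}$$
*When $f=r$, the triple $(T_x,D_x,R_x)$ is a continuous function of $r$.*

The encoder therefore discriminates by cooling its posterior on inputs that the decoder overproduces.

For Algorithm 1, call a pair $(q,G)$ **coordinated** if $q$ is a best response and $r$ minimizes
$$r'\ \mapsto\ \mathbb E_pF_X(T_X;r')+\mathbb E_{r'}R_X, \tag{6}$$
with the numbers $T_x$ and $R_x$ held fixed. The decoder then cannot gain even if the encoder refits its codes to the new decoder at the current prices $T_x$ per nat. For a plain VAE, the corresponding condition selects the global maximizers of the ELBO.

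**Theorem 2.** *Let $p$ be arbitrary with full support.*

*(i) For Algorithm 1, coordinated pairs exist and are Nash equilibria.*

*(ii) For either algorithm, every Nash equilibrium satisfies $KL(f\|p)\le C_0:=b+aL(1+2b)$. Consequently $KL(r\|p)\le2C_0+2\log2$.*

For the main result we make the following assumption.

**Assumption 3.** *The data law is $p=P^{\otimes n}$, and:*

*(a) $e^{abh}>b$, where $h$ is the entropy of $P$;*

*(b) for every $T\in(0,1]$, the function $\sigma\mapsto\sum_{\sigma'}P(\sigma')e^{-\ell(\sigma,\sigma')/T}$ is not constant.*

For Hamming error, (b) says that $P$ is not uniform. For squared error the kernel matrix is invertible, so (b) excludes at most one $P$ for each $T$.

**Theorem 4.** *Under Assumption 3, every sequence of Nash equilibria of either algorithm satisfies*
$$TV(\hat r,r)\to1,\qquad\text{and hence}\qquad TV(\bar q,\mu)\to1 .$$

Coordinated equilibria can be described exactly. Define
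$$\tau(R)=\min\{1,-\mathcal D'(R)\},\qquad \Gamma(R)=u(\tau(R))\,e^{a(\mathcal D(R)+bR)},$$
using right limits at $R=0$.

**Theorem 5.** *Let the source be stationary and ergodic, with $\min_xp_x\ge e^{-O(n)}$ and with $\mathcal D$ differentiable on $(0,\infty)$. Every i.i.d. source of full support qualifies. Suppose $\Gamma(0)<1$. Then $\Gamma(R^*)=1$ has a unique solution $R^*>0$. Every sequence of coordinated equilibria satisfies*
$$TV(r,p)\to0$$
*and, in probability under $X\sim p$,*
$$(T_X,\ D_X/n,\ R_X/n)\to(\tau(R^*),\ \mathcal D(R^*),\ R^*).$$

The condition $\Gamma(0)<1$ holds if $b>e^{aL}$. It also holds if $-\mathcal D'(0)>1$, that is, if the plain VAE has a positive optimal rate.

Theorem 5 gives realistic samples at no first-order cost in rate or distortion. This is consistent with the perception tradeoff of [4], which constrains reconstructions rather than prior samples. The next result shows where the reconstructions come from.

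**Theorem 6.** *Suppose Assumption 3 holds and $\Gamma(0)<1$. There are constants $\eta,\kappa_1,\kappa_2>0$ such that every sequence of coordinated equilibria has the following properties for large $n$.*

*(i) With probability tending to one, the letter frequencies of a reconstruction are at distance more than $\eta$ from $P$.*

*(ii) Some latent sets $B_n$ have $\bar q(B_n)\to1$ and $\mu(B_n)\le\kappa_2n^{-2}$.*

*(iii) Every latent set $B$ with $\bar q(B)\ge\frac12$ has $\mu(B)\ge\kappa_1n^{-2}$.*

Intuitively, Shannon-optimal reconstructions are exponentially unlikely under the data. By (4), the encoder assigns them a rate of order $n^2$ when they appear as fakes. The decoder can afford them only on an $n^{-2}$ fraction of the prior. Confining its codes to that fraction costs the encoder just $O(\log n)$ nats.

Neither part of Assumption 3 can be dropped.

**Proposition 7.** *For i.i.d. data with $e^{abh}<b$, coordinated equilibria satisfy $TV(\hat r,r)\to0$. For uniform $P$ and Hamming error, there is a coordinated equilibrium with $\hat r=r=p$.*

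## 5. Implementation

**Hyperparameters.** The CIFAR-10 settings of [5] give $a=2$ and $b=256$, with $L=1$ for pixels in $[0,1]$. Then $b>e^{aL}$, and Assumption 3(a) holds once $h>0.011$ nats per coordinate. Theorem 5 gives $R^*>0$ even when the plain VAE collapses, in line with the resistance to posterior collapse reported in [5].

**Reconstructions as fakes.** Algorithm 2 is presented in [5] as a way to accelerate convergence, but it also changes the solution. Theorem 6(i) makes $KL(\hat r\|p)$ grow linearly in $n$, whereas Theorem 2(ii) keeps it bounded at any equilibrium of Algorithm 2. By Theorem 4, this change does not reunite the two kinds of codes.

**The soft threshold.** The hinge objective has no counterpart of Theorem 2(ii). In our normalization, the IntroVAE losses are $\mathbb E_p[D+R]+b\,\mathbb E_r[m-R]^+$ and $\mathbb E_pD+b\,\mathbb E_rR$.

**Proposition 8.** *If $b>1$ and $m\ge\log(b/\min_xp_x)$, then every $r\ge p/b$ is the sample law of a Nash equilibrium of IntroVAE.*

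A fraction $1-1/b$ of the samples can thus be arbitrary.

## 6. Example

Let the data be independent bits with $P(1)=\pi\in(0,\frac12)$, and let each wrong bit cost $L$. Write $H$ for binary entropy and suppose $e^{aL}<b<e^{abH(\pi)}$. Then $\mathcal D(R)=L\delta$, where $R=H(\pi)-H(\delta)$. The bit error rate of the reconstructions converges to the solution $\delta\in(0,\pi)$ of
$$\frac{1-T}{b-T}\,e^{aL\delta+ab(H(\pi)-H(\delta))}=1,\qquad T=\frac{L}{\log\frac{1-\delta}{\delta}}<1 .$$
In a coordinated equilibrium, no test distinguishes a sample from a data point in the limit. Counting ones distinguishes a reconstruction from either.

## 7. Conclusion

In the settings above, Soft-IntroVAE can contain both an exact generator and an optimal lossy code, but the two occupy different parts of the latent space.

Our results concern non-parametric equilibria, not training dynamics or Gaussian encoders. We set $\gamma_r=0$. At the CIFAR-10 settings this changes the decoder loss of [5] by at most $10^{-8}$, although [5] reports that the term matters during training. We prove existence only for Algorithm 1, so the statements about Algorithm 2 apply to whatever equilibria it has. Theorems 4 and 6 remain open for dependent data.

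## Appendix: Theoretical Results

Throughout, $X\sim p$, and $o_p$ refers to convergence in probability under $p$. We use the standard consequence of $KL(r\|p)\le C$:
$$r(S)\le\frac{C+\log2}{\log(1/p(S))}. \tag{7}$$
Thus sets of vanishing $p$-mass have vanishing $r$-mass. Equivalently, sets with $r$-mass bounded below have $p$-mass bounded below.

### A.1 Proof of Lemma 1

For each $x$, the encoder minimizes the convex function
$$J(D,R)=D+R+\frac na\rho_xe^{-a(D+bR)/n}$$
over the attainable pairs.

**A candidate.** Let $D(T),R(T)$ be the values of $q_{x,T}$. Since $R(T)=F_x'(T)$, we have $R'\le0$ and $D'=-TR'$. Hence $D+bR$ is nonincreasing on $(0,1]$. The function $u$ decreases strictly from $1/b$ to $0$. So
$$\chi(T)=u(T)e^{a(D(T)+bR(T))/n}$$
is continuous and strictly decreasing, with $\chi(1)=0$.

If $r_x=0$, then $\rho_x=0$. If $r_x>0$, then $D(T)\to0$ and $R(T)\to\log(1/r_x)$ as $T\to0$. Therefore exactly one of two cases occurs.

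- **(I)** $\chi(T)=\rho_x$ for a unique $T\in(0,1]$. Take $q_{x,T}$.
- **(II)** $r_x>0$ and $R:=\frac n{ab}\log(b\rho_x)\ge\log(1/r_x)$. Take $T=0$, and let $q_x$ be the density of $\mu$ conditioned on a subset of $G^{-1}(x)$ of mass $e^{-R}$.

In both cases (4) holds.

**Optimality.** At the candidate,
$$\nabla J=(1-u(T),\,1-bu(T))=(1-u(T))\,(1,T).$$
The candidate minimizes $D+TR$, so by convexity it minimizes $J$. Any other minimizer has the same value of $D+TR$. If $T>0$, equality in (1) identifies it with $q_{x,T}$. If $T=0$, it has $D=0$, so $Q_x=\delta_x$, and strict convexity of $J(0,\cdot)$ determines $R$.

For (5), compare with $\mu$ conditioned on any set of mass $e^{-R_0}$, where $R_0=\frac n{ab}\log^+\rho_x$. This gives $R_x\le J\le nL+R_0+n/a$.

**Continuity.** Let $f=r$ and $r^k\to r$. Pass to a subsequence on which $T_x^k\to T$. If $T>0$, all Gibbs quantities converge, and the limit solves case (I).

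If $T=0$, then $\rho_x^k\ge u(T_x^k)\to1/b$, so $r_x>0$. Hence $D_x^k\le T_x^k\log(1/r_x^k)\to0$ and $Q_x^k\to\delta_x$. By (4), $R_x^k\to\frac n{ab}\log(b\rho_x)$. Also $R_x^k\ge KL(Q_x^k\|r^k)$, so this limit is at least $\log(1/r_x)$. The limit therefore solves case (II). Uniqueness gives continuity. ∎

### A.2 Proof of Theorem 2

**(i)** Put $\psi_x(y)=T_xe^{-c(x,y)/T_x}/Z_x(T_x)$, with $\psi_x=0$ when $T_x=0$. Let
$$\Psi(y)=\sum_xp_x\psi_x(y)-R_y .$$
The function (6) is convex and has gradient $-\Psi$ at $r$. Coordination therefore means that $r$ is supported on the maximizers of $\Psi$.

By Lemma 1, $\Psi$ is continuous in $r$. At points where $T_x=0$, this uses $r_x>0$ and the bound $\psi_x\le T_x/r_x$. Kakutani's theorem, applied to
$$r\mapsto\{r':\operatorname{supp}r'\subseteq\arg\max\Psi\},$$
gives a fixed point. Since $\mu$ is atomless, some decoder has this sample law.

It remains to check the decoder's deviations. Its loss against a fixed encoder is
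$$\mathcal L_D(G')=\int\Big[\sum_xp_xq_x(z)\,c(x,G'(z))+R_{G'(z)}\Big]d\mu .$$
Let $y=G(z)$ and let $y'$ be arbitrary. For almost every $z$,
$$q_x(z)\,\big(c(x,y)-c(x,y')\big)\le\psi_x(y')-\psi_x(y).$$
For $T_x>0$, this is $t\le e^t-1$ with $t=(c(x,y)-c(x,y'))/T_x$. For $T_x=0$, the left side is nonpositive, because $q_x$ is supported on $G^{-1}(x)$. Replacing $y$ by $y'$ therefore lowers the integrand by at most $\Psi(y')-\Psi(y)\le0$.

**(ii)** Choose $y_0$ with $\rho_{y_0}\le1$. By (5), $R_{y_0}\le nL+n/a$. The decoder can deviate to the constant $y_0$, so $\mathbb E_fR\le2nL+n/a$. By (4), $\log\rho_x\le aL+abR_x/n$. Averaging under $f$ gives $KL(f\|p)\le C_0$.

For $f=\frac12(r+\hat r)$, use $\frac12KL(r\|p)+\frac12KL(\hat r\|p)\le KL(f\|p)+\log2$. ∎

### A.3 Two auxiliary lemmas

The first is a fixed-slope form of the source coding theorem and its strong converse.

**Lemma 9.** *Let the source be stationary and ergodic, and fix $t,\epsilon>0$.*

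*(a) Some distributions $r'_n$ satisfy $F_X(t;r'_n)\le n(\Phi(t)+\epsilon)$ with probability tending to one.*

*(b) Any distributions $r_n$ satisfy $F_X(t;r_n)\ge n(\Phi(t)-\epsilon)$ with probability tending to one.*

*Proof.* By (2), choose $k$ and a law $\nu$ on $A^k$ such that $\varphi(x)=F_x(t;\nu)$ has mean less than $k(\Phi(t)+\epsilon)$. For each of the $k$ offsets, draw consecutive $k$-blocks independently from $\nu$, and fill the leftover coordinates with a fixed letter. Let $r'_n$ be the uniform mixture of these $k$ laws. Bounding the best offset by the average gives
$$F_x(t;r'_n)\le t\log k+2kL+\frac1k\sum_{i=1}^{n-k+1}\varphi(x_i,\dots,x_{i+k-1}).$$
The ergodic theorem proves (a).

Suppose (b) fails with probability at least $\delta$ along a subsequence. Take $r'_n$ from (a) with error $\delta\epsilon/2$, and let $\bar r=\frac12(r_n+r'_n)$. Then
$$F_x(t;\bar r)\le\min\{F_x(t;r_n),F_x(t;r'_n)\}+t\log2 .$$
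Since $F\le nL$, it follows that $\mathbb E_pF_X(t;\bar r)/n\le\Phi(t)-\delta\epsilon/2+o(1)$. This contradicts (2). ∎

For the second lemma, let $\hat P_y$ be the letter frequencies of $y$. Put
$$\xi(y)=\sqrt n(\hat P_y-P)\in V:=\Big\{v\in\mathbb R^A:\sum_\sigma v_\sigma=0\Big\}.$$
Functions and kernels on $A$ are extended to $A^n$ by taking products.

**Lemma 10.** *Suppose $p=P^{\otimes n}$ satisfies Assumption 3(b). For every $T\in(0,1]$ there is a positive function $g_T$ such that*
$$M_T(\sigma,\sigma')=g_T(\sigma)\,e^{-\ell(\sigma,\sigma')/T}\,g_T(\sigma')\,P(\sigma')$$
*is a Markov kernel preserving $P$. Put $\lambda_T=\mathbb E_P\log g_T$. Then $2\lambda_T<h$.*

*For each $T_0\in(0,1]$ there are $v_0,\theta>0$ such that, for all $T\in[T_0,1]$ and all $n$:*

*(a) $\log g_T(y)=n\lambda_T+\sqrt n\langle v_T,\xi(y)\rangle$, where $v_T\in V$ and $|v_T|\ge v_0$;*

*(b) $p\{x:M_T(x,S)\le t\}\le t^{\theta/2}p(S)^{-2}$ for every nonempty $S\subseteq A^n$ and $t\in(0,1]$.*

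*Proof.* A minimizer over $g>0$ of the coercive function
$$\tfrac12\sum_{\sigma,\sigma'}P(\sigma)P(\sigma')g(\sigma)g(\sigma')e^{-\ell(\sigma,\sigma')/T}-\mathbb E_P\log g$$
makes the rows of $M_T$ sum to one. Symmetry of $\ell$ makes $M_T$ reversible for $P$. The inequality $g_T(\sigma)^2P(\sigma)=M_T(\sigma,\sigma)<1$ gives $2\lambda_T<h$.

The row sums show that $1/g_T$ lies between $e^{-L/T_0}\mathbb E_Pg_T$ and $\mathbb E_Pg_T$. Hence $e^{-L/(2T_0)}\le g_T\le e^{L/T_0}$.

Let $v_T$ be the projection of $\log g_T$ onto $V$. If $v_T\to0$ along a sequence in $[T_0,1]$, compactness gives a constant solution $g$ at some temperature. This contradicts Assumption 3(b), and proves (a).

For (b), take $\theta=\min\{\frac12,e^{-2L/T_0}\}$. Then $M_T\ge\theta\Pi$, where $\Pi(\sigma,\cdot)=P$. So $M_T=NM'$, where $N=(1-\theta)I+\theta\Pi$ and $M'$ is a Markov kernel preserving $P$.

Corollary 1.11 of [11] states that
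$$\|N^{\otimes n}\phi\|_{s'}\ge\|\phi\|_s\quad\text{for positive }\phi,\ \ s'<s<1,\ \ \frac{1-s'}{1-s}\le\frac1{1-\theta},$$
with norms taken under $P^{\otimes n}$. It extends to nonnegative $\phi$ by a limit. Take $s=\theta/2$ and $s'=-\theta/(2-2\theta)$. Jensen's inequality gives $\|M'^{\otimes n}1_S\|_s\ge p(S)^{1/s}$. Therefore
$$\mathbb E_p\,M_T(X,S)^{s'}\le p(S)^{-1/(1-\theta)}\le p(S)^{-2}.$$
Markov's inequality, with $|s'|\ge\theta/2$, proves (b). ∎

### A.4 Proof of Theorem 4

By Theorem 2, inequality (7) applies. In particular, the laws of $\xi$ under $r$ are tight. We will use the identity
$$r_ye^{-c(x,y)/T}=\frac{r_y}{p_y}\cdot\frac{M_T(x,y)}{g_T(x)g_T(y)}. \tag{8}$$

**Step 1: an upper bound on the rate.** For large $K$, the set $S=\{y:r_y\ge p_y/4,\ |\xi(y)|\le K\}$ has $r(S)\ge\frac12$. So $p(S)$ is bounded below. By Lemma 10(b), $M_T(X,S)\ge e^{-n^{1/4}}$ with probability tending to one. Summing (8) over $S$ gives, for each fixed $T\in(0,1]$,
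$$-\log Z_X(T)\le2n\lambda_T+o_p(n). \tag{9}$$

**Step 2: temperatures stay away from zero.** We claim that
$$\lim_{T_0\to0}\ \limsup_n\ p(T_X<T_0)=0. \tag{10}$$
It suffices to prove $p(E_n)\to0$ for $E_n=\{T_x\le t_n\}$, where $t_n\to0$ is arbitrary.

On $E_n$, for each fixed $T$, (9) gives
$$D_X\le F_X(T_X)\le F_X(T)\le Tnh+o_p(n).$$
Thus $D_X=o_p(n)$ on $E_n$. Now apply (1), Lemma 9(b), the limit $\Phi(t)/t\to h$, and (4). They give
$$R_X\ge nh-o_p(n),\qquad \rho_X\ge e^{abh}/b-o_p(1)\qquad\text{on }E_n. \tag{11}$$
Since $\mathbb E_p\rho_X=1$, we get $\limsup p(E_n)\le be^{-abh}<1$.

This holds for every sequence $t_n\to0$. Hence there is $T_1>0$ with $\liminf p(T_X\ge T_1)>0$. When $T_x\ge T_1$,
$$R_x\le-\log Z_x(T_x)\le-\log Z_x(T_1).$$
Put $3\eta=h-2\lambda_{T_1}>0$. By (9), the set $E'_n=\{R_x\le n(h-2\eta)\}$ has $p$-mass bounded below.

Suppose $p(E_n)\ge\delta$ along a subsequence, and let
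$$E''_n=\{y\in E_n:\ R_y\ge n(h-\eta),\ \rho_y\ge1,\ \hat r_y\le2f_y/\delta\}.$$
The last condition excludes $f$-mass at most $\delta/2$. Among points with $\rho_y\ge1$, it therefore excludes $p$-mass at most $\delta/2$. By (11), $p(E''_n)\ge\delta/2-o(1)$.

McDiarmid's inequality, applied to the Hamming distance from $E'_n$, gives $y\in E''_n$ and $y'\in E'_n$ at distance $O(\sqrt n)$. Let the decoder output $y'$ on all of $G^{-1}(y)$. Its loss changes by at most
$$\hat r_y\,O(\sqrt n)+f_y(R_{y'}-R_y)\le f_y\big(O(\sqrt n)-\eta n\big)<0 .$$
This contradicts equilibrium and proves (10).

**Step 3: the encoder avoids the bulk of the samples.** Pass to any subsequence on which the law of $\xi$ under $r$ converges, say to $\nu$. Under $p$, $\xi$ converges to a nondegenerate Gaussian on $V$. By data processing and lower semicontinuity of KL, $\nu$ is absolutely continuous. Let $\mathcal K$ be the closed convex hull of its support. Then $\nu(\partial\mathcal K)=0$.

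Fix $\epsilon>0$. Choose a bounded open set $U$ with $\bar U\subset\operatorname{int}\mathcal K$ and $\nu(U)>1-\epsilon$. For every unit vector $v$, some $\zeta\in\operatorname{supp}\nu$ satisfies $\langle v,\zeta\rangle<\min_{\bar U}\langle v,\cdot\rangle$. By compactness of the sphere, there are $\omega>0$ and $\zeta_1,\dots,\zeta_k\in\operatorname{supp}\nu$ such that
$$\min_j\langle v,\zeta_j\rangle\le\min_{\bar U}\langle v,\cdot\rangle-2\omega\qquad\text{for all unit }v. \tag{12}$$
Define
$$S=\{y:\xi(y)\in U,\ r_y\le Kp_y\},\qquad S_j=\{y:|\xi(y)-\zeta_j|<\omega,\ r_y\ge\delta p_y\}.$$
For large $K$, (7) gives $\liminf r(S)\ge1-2\epsilon$. For small $\delta$, each $r(S_j)$ is bounded below, and hence so is each $p(S_j)$.

By (10), choose $T_0$ with $\limsup p(T_X<T_0)\le\epsilon$. Take a $1/n$-net of $[T_0,1]$ with $O(n)$ points. By Lemma 10(b) and a union bound, with probability tending to one,
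$$M_T(X,S_j)\ge e^{-n^{1/4}}\qquad\text{for all }j\text{ and all }T\text{ in the net}.$$
Fix such an $x$ and a net temperature $T$. Choose $j$ from (12) for the direction of $v_T$. By Lemma 10(a),
$$g_T(y)\ge e^{v_0\omega\sqrt n}g_T(y')\qquad\text{for all }y\in S,\ y'\in S_j .$$
Let $Q_{x,T}$ be the reconstruction law of $q_{x,T}$. Then (8) yields
$$Q_{x,T}(S)\le\frac{Q_{x,T}(S)}{Q_{x,T}(S_j)}\le\frac K\delta\,e^{n^{1/4}-v_0\omega\sqrt n}.$$
Moving $T$ by at most $1/n$ within $[T_0,1]$ changes Gibbs probabilities by a factor of at most $e^{2L/T_0^2}$. Thus $Q_x(S)\to0$ uniformly over these $x$ with $T_x\ge T_0$, and $\limsup\hat r(S)\le\epsilon$.

Hence $\liminf TV(\hat r,r)\ge1-3\epsilon$. Both $\epsilon$ and the subsequence were arbitrary. Finally, $G$ maps $\bar q$ to $\hat r$ and $\mu$ to $r$, so $TV(\bar q,\mu)\ge TV(\hat r,r)$. ∎

### A.5 Proof of Theorem 5

The function $\Gamma$ is continuous and nondecreasing, and tends to infinity. It is strictly increasing wherever it is positive, since there $(\mathcal D+bR)'=b-\tau>0$. Thus $R^*$ exists and is unique.

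We also check differentiability for i.i.d. sources. At a corner $R\in(0,h]$, one single-letter test channel with mutual information $R$ would be optimal at two positive temperatures. It would be the Gibbs channel of its own output law at both. This forces each $\ell(\sigma,\cdot)$ to be constant on the output support, giving mutual information zero, a contradiction.

**Step 1: consequences of coordination.** Since $\sum_yr_y\psi_x(y)=T_x$, we have $\max\Psi=\mathbb E_pT_X-\mathbb E_rR$. Hence, for every $y$,
$$0\le\sum_xp_x\psi_x(y)\le1+R_y-\mathbb E_rR .$$
Together with (5) and $\min p\ge e^{-O(n)}$, this gives
$$\mathbb E_rR\le1+\min_yR_y,\qquad \max_y\sum_xp_x\psi_x(y)\le N_n=O(n^2). \tag{13}$$

**Step 2: typical inputs are coded optimally.** Average the second bound in (13) over any law $r'$. This gives
$$\mathbb E_p\Big[T_X\frac{Z_X(T_X;r')}{Z_X(T_X;r)}\Big]\le N_n,$$
where terms with $T_X=0$ are zero. By Markov's inequality, with probability at least $1-1/n$,
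$$F_X(T_X;r)\le F_X(T_X;r')+T_X\log(nN_n/T_X)\le F_X(T_X;r')+O(\log n).$$
Take $r'$ to be the uniform mixture of the laws in Lemma 9(a) for $t=1/k,2/k,\dots,1$, each with error $1/k$. Use monotonicity of $F$ and the Lipschitz property of $\Phi$, and then let $k\to\infty$. We obtain
$$D_X+T_XR_X\le n\Phi(T_X)+o_p(n).$$

Combine this with (1), Lemma 9(b), and a diagonal argument over rational $t$. There are sets $\mathcal G_n$ with $p(\mathcal G_n)\to1$ and the following property. Whenever $x_n\in\mathcal G_n$ and $(T_{x_n},D_{x_n}/n,R_{x_n}/n)\to(T,D,R)$ along a subsequence, with $R<\infty$,
$$D+TR\le\Phi(T),\qquad D+tR\ge\Phi(t)\quad\text{for all }t>0 .$$
It follows that $D=\mathcal D(R)$ and that $R$ minimizes $\mathcal D(R')+TR'$ over $R'\ge0$. By (4), there are three possibilities for a limit along $\mathcal G_n$.

- If $0<R<\infty$, then $T=\tau(R)$ and $\rho_{x_n}\to\Gamma(R)$.
- If $R=0$, then $T\ge\tau(0)$ and $\lim\rho_{x_n}\le\Gamma(0)$.
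- If $R=\infty$, then $T_{x_n}\le nL/R_{x_n}\to0$ and $\rho_{x_n}\to\infty$.

**Step 3: identifying the rate.** By (5), $\min_xR_x/n$ is bounded. Pass to a subsequence on which it converges to $\bar R$. Put
$$\mathcal H_n=\mathcal G_n\cap\{x:R_x\le\min_yR_y+\sqrt n\}.$$
By (7), (13) and Markov's inequality, $r(\mathcal H_n)\to1$.

If $\bar R=0$, Step 2 gives $r(\mathcal H_n)\le\Gamma(0)+o(1)$, which contradicts $\Gamma(0)<1$. So $\bar R>0$, and $\rho_x\to\Gamma(\bar R)$ uniformly on $\mathcal H_n$. Since $r(\mathcal H_n)\to1$, we get $\Gamma(\bar R)\ge1$.

On all of $\mathcal G_n$, monotonicity of $\Gamma$ gives $\rho_x\ge\Gamma(\bar R)-o(1)$. Since $p(\mathcal G_n)\to1$, we get $\Gamma(\bar R)\le1$.

Thus $\bar R=R^*$, and $r_x/p_x\to1$ uniformly on $\mathcal H_n$. This proves $TV(r,p)\to0$ and $p(\mathcal H_n)\to1$. Step 2 gives the remaining limits. ∎

### A.6 Proof of Theorem 6

Since $\Gamma(h)=e^{abh}/b>1$, we have $R^*<h$. Hence $T^*:=\tau(R^*)>0$. Write $g$, $M$ and $\lambda$ for the objects of Lemma 10 at $T^*$.

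**(i)** Both marginals of $P(\sigma)M(\sigma,\sigma')$ equal $P$. Therefore
$$\sum_\sigma P(\sigma)\Big[\sum_{\sigma'}M(\sigma,\sigma')\ell(\sigma,\sigma')+T^*KL(M(\sigma,\cdot)\|P)\Big]=2T^*\lambda .$$
Because $g$ is not constant, $M$ is not the Gibbs channel for the output law $P$. By (1) and (2) with $n=1$,
$$\kappa:=2\lambda-\Phi(T^*)/T^*>0 .$$
Choose $\eta>0$ so that $|\log g(y)-n\lambda|\le\kappa n/4$ on $S=\{y:|\hat P_y-P|\le\eta\}$. The row sums of $M$ give $\sum_xp_xg(x)e^{-c(x,y)/T^*}=1/g(y)$. Hence
$$\mathbb E_p\Big[g(X)\sum_{y\in S}r_ye^{-c(X,y)/T^*}\Big]\le e^{-n\lambda+\kappa n/4}.$$
By Markov's inequality and the law of large numbers, the inner sum is at most $e^{-2n\lambda+\kappa n/4+o_p(n)}$.

By Theorem 5, replacing $T^*$ with $T_X$ changes this sum by a factor $e^{o_p(n)}$. The same theorem gives
$$\log Z_X(T_X)=-D_X/T_X-R_X=-n\Phi(T^*)/T^*+o_p(n).$$
So $Q_X(S)\le e^{-3\kappa n/4+o_p(n)}$, and $\hat r(S)\to0$.

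**(ii)** Let $B_n=G^{-1}(S^c)$. By (i), $\bar q(B_n)\to1$. Hoeffding's inequality gives $p(S^c)\le e^{-2\gamma n}$ for some $\gamma>0$ and all large $n$.

The points of $S^c$ with $\rho_y\le e^{\gamma n}$ have total $r$-mass at most $e^{-\gamma n}$. By (4), all other points of $S^c$ satisfy
$$R_y\ge\frac{n(\gamma n-aL)}{ab}.$$
Now $\mathbb E_r[R-\min R]\le1$ by (13), and $\min R=O(n)$. These points therefore have total $r$-mass $O(n^{-2})$. Hence $\mu(B_n)=r(S^c)=O(n^{-2})$.

**(iii)** We have $T_xq_x(z)=\psi_x(G(z))$. So (13) gives, for every $B$,
$$\bar q(B)\le p(T_X<T^*/2)+\frac2{T^*}\int_B\sum_xp_x\psi_x(G(z))\,d\mu\le o(1)+\frac{2N_n}{T^*}\,\mu(B).$$
Since $N_n=O(n^2)$, the claim follows. ∎

### A.7 Proofs of Propositions 7 and 8

*Proposition 7.* If $e^{abh}<b$, then $\Gamma(0)\le\Gamma(h)<1$. So Theorem 5 applies, with $R^*>h$. It gives $R_X=nR^*+o_p(n)$ and $\log(1/r_X)=nh+o_p(n)$.

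On the other hand, $T_x>0$ implies $R_x\le-\log Z_x(T_x)\le\log(1/r_x)$. Hence $T_X=0$ and $Q_X=\delta_X$ with probability tending to one. Thus both $\hat r$ and $r$ approach $p$ in total variation.

For uniform data and Hamming error, take $r=p$. By symmetry, $\Psi$ is constant and $\hat r$ is uniform. ∎

*Proposition 8.* Take a decoder with sample law $r\ge p/b$. Since $e^{-m}\le r_x$, the encoder can use $\mu$ conditioned on a subset of $G^{-1}(x)$ of mass $e^{-m}$. Then $D_x=0$ and $R_x=m$ for all $x$.

Since $br_x\ge p_x$, any encoder pays at least $p_x(R_x+[m-R_x]^+)\ge p_xm$ at $x$. This encoder is therefore optimal. The decoder has zero distortion and faces a constant rate, so it is optimal too. ∎
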